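# Counting phase-separated states of step-function neurons on diluted rhythmogenic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an all-to-all network, the Feldman–Del Negro model of the preBötzinger complex with step-function responses has exponentially many stable states in which firing and silent neurons coexist. Simulations have suggested that deleting about a tenth of the synapses leaves at most one. We prove that large networks behave differently. We take a directed Erdős–Rényi network without self-connections, a fixed connection probability $0<p<1$, a rational ratio of firing rates, and generic thresholds proportional to $N$ in the range where calcium limits the activity. The number of stable phase-separated states is then $N^{-1/2}e^{\kappa\sqrt N}$, with $\kappa>0$ explicit, up to a random factor that is bounded above and below in probability. With high probability, any two of these states either differ in boundedly many neurons or have one prescribed limiting overlap, and none survives the removal of one of its firing neurons. Random sequential updating, a discrete dynamics with the same fixed points, needs exponential time to reach any of them from a typical initial condition.

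## I. Introduction

The preBötzinger complex is the circuit of roughly a thousand neurons that times inspiration in mammals. In the Feldman–Del Negro model [1,2], its neurons excite one another, and a neuron that receives too much input accumulates dendritic calcium and stops responding. Bibireata, Slepukhin, and Levine [3] found that sharp response functions let such a network freeze into a firing group and a silent group.

On the all-to-all network the size of the firing group is fixed but its membership is arbitrary, so the number of these states is a binomial coefficient. For $N=100$, Fig. 7 of Ref. [3] reports that the number collapses to one or zero once the connection probability is below about $0.9$. This suggests that the multiplicity depends on permutation symmetry. Does dilution really destroy these states, or can they persist while becoming hard to find?

Work on related networks points in both directions. Fully asymmetric binary networks with zero-mean couplings have a bounded mean number of fixed points [4,5]. Marcus, Turner, Bunin, and Derrida [6] found bounded first and second moments for several sparse Boolean networks away from their transitions. A self-coupling of order one instead produces exponentially many fixed points. These have been studied by mean-field, replica, and numerical methods, and at small self-coupling they are conjectured to be hard to find [7,8]. A replica calculation for a balanced threshold-linear network also gives exponentially many equilibria, all of them saddles [9]. The nearest rigorous precedent that we know is the existence of kernels in dense random digraphs [10]. There a single input silences a vertex, and the active sets have logarithmic size.

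We show that the Feldman–Del Negro network lies between the bounded and the exponential cases. A firing neuron does not receive its own spikes, so it gets slightly less input than a silent one. After dilution this difference is only about $N^{-1/2}$ standard deviations of the input, but it acts on all $N$ neurons and produces $e^{\kappa\sqrt N}$ stable states. We determine the count on typical networks up to a bounded factor. To our knowledge this precision has not been reached before for an asymmetric threshold network with extensive activity.

Moment bounds alone give such a count only with positive probability. The usual remedy is to identify the source of the fluctuations and condition on it [11]. We avoid that step by showing that analyticity of the second moment, as a function of the correlation between two copies of the network, is enough.

Section II defines the model and states the results. In section III we compute the mean number of states, and in section IV we study their geometry and accessibility. Section V passes from the mean to typical networks, and section VI treats the killing of neurons. Readers mainly interested in the comparison with simulations may turn to section VII. The local limit estimates are proved in the appendix.

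## II. The model in the step-function limit

Neuron $i$ has somatic potential $V_i$ and dendritic calcium concentration $C_i$, which obey

$$
\dot V_i=\frac{V_{eq}-V_i}{\tau_V}+\Delta V(C_i)\sum_jM_{ij}r(V_j),\qquad
\dot C_i=\frac{C_{eq}-C_i}{\tau_C}+\Delta C\sum_jM_{ij}r(V_j). \tag{1}
$$

The rate $r(V)$ equals $r_m$ above $V^*$ and $r_b$ below it. The increment $\Delta V(C)$ equals $\Delta V_{max}$ below $C^*$ and zero above it. The entries $M_{ij}$ with $i\ne j$ are independent Bernoulli($p$) variables, with $p\in(0,1)$ fixed, and $M_{ii}=0$.

We assume that $0<r_b<r_m$ have a rational ratio, and choose units in which they are coprime integers. Put $w=r_m-r_b$. When $S$ is the set of firing neurons, neuron $i$ receives the input

$$
R_i(S)=\sum_jM_{ij}\,(r_b+w\mathbf 1[j\in S]).
$$

The thresholds on this input are $\theta_V=(V^*-V_{eq})/(\tau_V\Delta V_{max})$ and $\theta_C=(C^*-C_{eq})/(\tau_C\Delta C)$. We take both to be non-integers. Fixed points of Eq. (1) with no variable on a threshold correspond exactly to the sets $S$ satisfying

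$$
O_i(S):=\mathbf 1[\theta_V<R_i(S)<\theta_C]=\mathbf 1[i\in S]\quad\text{for all } i. \tag{2}
$$

Near such a point Eq. (1) is linear with decay rates $1/\tau_V$ and $1/\tau_C$, so the point is stable, as observed in Ref. [3]. Let $\mathcal F$ be the family of nonempty solutions of Eq. (2), and let $Z=|\mathcal F|$.

We use the scaling of Ref. [3], in which $N\Delta V_{max}$ and $N\Delta C$ stay of order one. Precisely, we assume throughout that

$$
\theta_V=aN+O(1),\quad \theta_C=bN+O(1),\quad 0<a<b,\quad a\ne pr_b,\quad pr_b<b<pr_m. \tag{3}
$$

The last condition says that a silent network lies below the calcium threshold and a fully active one lies above it.

### A. Main results

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define

$$
x=\frac{b/p-r_b}{w},\quad z=\Phi^{-1}(x),\quad \sigma^2=p(1-p)\left[xr_m^2+(1-x)r_b^2\right],\quad \kappa=\frac{pw\,\varphi(z)}{\sigma}. \tag{4}
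$$

"With high probability" (whp) means with probability tending to one as $N\to\infty$. The letter $c$ denotes positive constants that may change from line to line. All four theorems are under the assumptions above.

**Theorem 1 (number).** *Whp every $S\in\mathcal F$ has size $xN+O(\sqrt N)$. Moreover,*

$$
\lim_{A\to\infty}\liminf_{N\to\infty}\ \mathbb P\left(A^{-1}\le \frac{Z}{N^{-1/2}e^{\kappa\sqrt N}}\le A\right)=1 .
$$

To describe pairs of states, let $\Phi_2(\chi)$ be the probability that two standard normal variables with correlation $\chi$ are both below $z$. For $0\le\rho\le1$ and $0\le t\le x$, put

$$
\chi_\rho(t)=\rho\left[1-\frac{p(1-p)w^2(x-t)}{\sigma^2}\right]\in[0,1],\qquad F_\rho(t)=\Phi_2(\chi_\rho(t)). \tag{5}
$$

The derivative $\varphi_2(\chi)=\Phi_2'(\chi)=e^{-z^2/(1+\chi)}/(2\pi\sqrt{1-\chi^2})$ is increasing on $[0,1)$, so $F_\rho(t)-t$ is convex. It is positive for $t<x^2$ and negative just below $x$; for $\rho=1$ the latter holds because $F_1(x)=x$ with infinite slope. Hence it has exactly one zero $q_\rho$ in $[0,x)$, with $q_\rho\ge x^2$ and $F_\rho'(q_\rho)<1$. By the implicit function theorem, $q_\rho$ is analytic in a neighborhood of $[0,1]$.

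**Theorem 2 (geometry).** *There is a constant $d_0$ such that, for each $\eta>0$, whp all $S,S'\in\mathcal F$ satisfy either $|S\triangle S'|<d_0$ or $\big||S\cap S'|-q_1N\big|\le\eta N$.*

In *random sequential updating*, each step picks a neuron $i$ uniformly and resets its state to $O_i(S)$. The absorbing states are the solutions of Eq. (2).

**Theorem 3 (accessibility).** *There are constants $d_0,c>0$ such that whp the network has the following property. From every initial set at Hamming distance $\ell$ from $\mathcal F$, random sequential updating reaches $\mathcal F$ within $e^{cN}$ steps with probability at most $2^{d_0-\ell}+e^{-cN}$.*

Since $Z$ is subexponential, a uniformly chosen initial set has $\ell\ge N/4$ whp.

Finally, say that $S\in\mathcal F$ *survives* the killing of a set $K$ if $S\setminus K$ solves Eq. (2) on the network with $K$ deleted and the same thresholds. The total firing rate removed is $\Lambda=r_m|K\cap S|+r_b|K\setminus S|$.

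**Theorem 4 (lesions).** *There is $\varepsilon>0$ such that whp no $S\in\mathcal F$ survives any $K$ with $|K|\le\varepsilon N$ and $\Lambda>r_m-r_b$. For a fixed $K$ with $|K|r_b<r_m-r_b$, the mean number of survivors is $\exp[(1-|K|r_b/w)\kappa\sqrt N+o(\sqrt N)]$.*

## III. The mean number of separated states

We repeatedly use a local limit theorem, proved in the appendix. Let $U=r_m\mathrm{Bin}(n_1,p)+r_b\mathrm{Bin}(n_0,p)$, with independent terms and $cN\le n_0,n_1\le N$. Then, uniformly in the integer $j$,

$$
\mathbb P(U=j)=\frac1{\sqrt{\operatorname{Var}U}}\,\varphi\!\left(\frac{j-\mathbb EU}{\sqrt{\operatorname{Var}U}}\right)+O(1/N). \tag{6}
$$

If only one of $n_0,n_1$ is of order $N$, conditioning on the other term still gives $\mathbb P(U=j)=O(N^{-1/2})$.

Let $Z_m$ count the members of $\mathcal F$ of size $m$. Since $pr_m>b$, the mean $\mathbb EZ_N$ is exponentially small. For $1\le m<N$ and $|S|=m$, let $\alpha_m$ and $\beta_m$ be the probabilities that $O_i(S)=1$ for $i\in S$ and for $i\notin S$, respectively. Put $\delta_m=\alpha_m-\beta_m$ and $\hat\alpha_m=\alpha_m/(1+\delta_m)$. The rows of $M$ are independent, so

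$$
\mathbb EZ_m=\binom Nm\alpha_m^m(1-\beta_m)^{N-m}=(1+\delta_m)^N\,\mathbb P\big(\mathrm{Bin}(N,\hat\alpha_m)=m\big). \tag{7}
$$

Let $U$ be the input from $m-1$ firing and $N-m-1$ silent neurons. A firing neuron has one further possible source, which is silent. A silent neuron has one further possible source, which is firing. Therefore

$$
\delta_m=p\,\mathbb P(\theta_C-r_m<U<\theta_C-r_b)-p\,\mathbb P(\theta_V-r_m<U<\theta_V-r_b). \tag{8}
$$

Each interval contains $w$ integers, so $\delta_m=O(N^{-1/2})$ uniformly in $m$. Put $\zeta_m=(\theta_C-\mathbb EU)/\sqrt{\operatorname{Var}U}$, and define $\zeta_m'$ in the same way from $\theta_V$. The Berry–Esseen theorem gives

$$
\hat\alpha_m=\Phi(\zeta_m)-\Phi(\zeta'_m)+O(N^{-1/2}).
$$

We first show that only sizes in the window

$$
I=\{m:|m-m_*|\le N^{1/3}\},\qquad m_*=\left\lfloor xN-\frac{z\sigma}{pw}\sqrt N\right\rfloor,
$$

contribute. If $|m/N-\hat\alpha_m|>N^{-1/5}$, Hoeffding's inequality bounds Eq. (7) by $\exp[O(\sqrt N)-2N^{3/5}]$. Take any sequence of the remaining sizes with $m/N\to y$, and put $\mu=p(r_b+wy)$. There are four cases.

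1. If $a<\mu<b$ then $y=1$, and if $\mu>b$ then $y=0$. Both contradict Eq. (3).
2. If $\mu<a$, then $\alpha_m\le e^{-cN}$, and $\mathbb EZ_m\le(N\alpha_m)^m$ is exponentially small.
3. If $\mu=a$, then $0<y<x$, so $\zeta_m'$ is bounded. Equations (6) and (8) give $\delta_m\le-c/\sqrt N$, and hence $\mathbb EZ_m\le e^{-c\sqrt N}$.
4. If $\mu=b$, then $y=x$, so $\zeta_m$ is bounded and $m=xN+O(\sqrt N)$. It follows that $\zeta_m=z+O(N^{-1/5})$ and $m=m_*+O(N^{3/10})\in I$.

By compactness, $\sum_{m\notin I}\mathbb EZ_m\to0$. This proves the first sentence of Theorem 1.

For $m=m_*+k\in I$ we have $\zeta_m=z-pwk/(\sigma\sqrt N)+O(N^{-1/2})$. Consequently

$$
N\delta_m=\kappa\sqrt N+O(1+|k|),\qquad u_m:=\frac{m-N\hat\alpha_m}{\sqrt N}=(\kappa+o(1))k+O(1).
$$

By Stirling's formula and Pinsker's inequality, the binomial probability in Eq. (7) is $O(N^{-1/2}e^{-2u_m^2})$. At $k=0$ it is of order exactly $N^{-1/2}$. Summing over $k$ gives

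$$
\mathbb EZ\asymp\mathbb EZ_{m_*}\asymp N^{-1/2}e^{\kappa\sqrt N}. \tag{9}
$$

The empty diagonal of $M$ is essential. If the $M_{ii}$ were also Bernoulli($p$), then $\delta_m$ would vanish, and for $a<pr_b$ the same calculation would give $\mathbb EZ\to0$.

## IV. Geometry of the separated states

### A. Nearby configurations

Call neuron $i$ *restless* in $S'$ if $O_i(S')\ne\mathbf 1[i\in S']$. Changing $d$ neurons of a fixed point makes at least of order $\sqrt{dN}$ others restless. This is the square-root amplification known from balanced networks [12]. We need it with a probability bound strong enough to cover all perturbations at once.

**Lemma 1.** *There is $\gamma>0$ such that the following holds for all small $\varepsilon>0$ and large $N$. Let $|S|\in I$ and $1\le d=|S\triangle S'|\le\varepsilon N$. Given $S\in\mathcal F$, with conditional probability at least $1-e^{-2\gamma\sqrt{dN}}$, at least $\gamma\sqrt{dN}$ neurons outside $S\triangle S'$ are restless in $S'$.*

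*Proof.* Let $d_+=|S'\setminus S|$ and $d_-=|S\setminus S'|$. For $i\notin S\triangle S'$, let $B_\pm\sim\mathrm{Bin}(d_\pm,p)$ count its inputs from these two sets. Then

$$
R_i(S)=U+r_bB_++r_mB_-,\qquad R_i(S')=R_i(S)+w(B_+-B_-),
$$

where $U$ is independent of $B_\pm$ and obeys Eq. (6).

Suppose that $d_+\ge d_-$, and take $i\in S\cap S'$. With probability at least $c$ we have both $B_+-B_-\ge j:=\lceil c\sqrt d\,\rceil$ and $B_\pm=pd_\pm+O(\sqrt d)$. This follows from the central limit theorem and Chebyshev's inequality for large $d$, and is immediate for bounded $d$.

Fix such values of $B_\pm$. Since $\mathbb ER_i(S)=\theta_C+O(\sqrt N)$, Eq. (6) gives probability at least $c\sqrt{d/N}$ to the event $\theta_C-wj<R_i(S)<\theta_C$. On this event $O_i(S)=1$ and $O_i(S')=0$.

If $d_+<d_-$, take $i\notin S\cup S'$ and use the event $\theta_C<R_i(S)<\theta_C+wj$ instead. Then $O_i(S)=0$ and $O_i(S')=1$, because $\theta_C-w\varepsilon N>\theta_V$.

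In either case there are at least $cN$ eligible neurons, and their rows remain independent given $S\in\mathcal F$. The Chernoff bound finishes the proof. ∎

Choose $\varepsilon$ so small that $\sqrt\varepsilon\le\gamma/2$ and $\binom Nd\le e^{\gamma\sqrt{dN}}$ for $d\le\varepsilon N$. Choose $d_0$ with $\gamma\sqrt{d_0}>\kappa$. By Eq. (9) and a union bound, whp $Z\le e^{2\kappa\sqrt N}$ and the following statement holds.

> (R) For every $S\in\mathcal F$ and every $S'$ at distance $d\in[d_0,\varepsilon N]$ from $S$, at least $\gamma\sqrt{dN}$ neurons outside $S\triangle S'$ are restless in $S'$.

In particular, no two members of $\mathcal F$ are at a distance in $[d_0,\varepsilon N]$.

*Proof of Theorem 3.* Assume (R), fix $S\in\mathcal F$, and let $X_t$ be the distance from $S$ after $t$ steps. When $X_t=d\in[d_0,\varepsilon N]$, the distance decreases with probability at most $d/N$. It increases with probability at least $\gamma\sqrt{d/N}\ge2d/N$.

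Put $L=\lfloor\varepsilon N/2\rfloor$. The mean increment of $2^{-\min(X_t,L)}$ is nonpositive when $d_0\le X_t<L$, and at most $2^{-L}$ when $X_t\ge L$. Optional stopping gives

$$
\mathbb P\Big(\min_{s\le t}X_s<d_0\Big)\le2^{d_0}\big(2^{-\min(X_0,L)}+t\,2^{-L}\big).
$$

By (R), all members of $\mathcal F$ within distance $L$ of the initial set lie at distance less than $d_0$ from the nearest one. Apply the bound to that nearest member and to each member farther away than $L$. The total is at most $2^{d_0-\ell}+2^{d_0-L}(t+1)Z$, which proves the theorem. ∎

### B. Distant pairs

For later use we consider two networks at once. Let $M'$ be obtained from $M$ by keeping each off-diagonal entry with probability $\rho$ and otherwise resampling it, independently. Let $O_i'$ be the response computed from $M'$.

Take $S,S'$ with sizes in $I$. Give neuron $i$ the type $\tau=(\mathbf 1[i\in S],\mathbf 1[i\in S'])$. Let $n_\tau$ count the neurons of each type, and write $n=n_{11}$. Let $P_\tau$ be the probability that $(O_i(S),O_i'(S'))=\tau$ for a neuron of type $\tau$. Put $T=\sum_\tau P_\tau$ and $\hat P_\tau=P_\tau/T$. The mean number of pairs in $\mathcal F(M)\times\mathcal F(M')$ with the given counts is

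$$
N!\prod_\tau\frac{P_\tau^{n_\tau}}{n_\tau!}=T^N\,\mathbb P\big(\mathrm{Mult}(N,\hat P)=(n_\tau)\big). \tag{10}
$$

This is the multinomial representation used in Ref. [6], except that here $T\ne1$.

Compare $P_\tau$ with the corresponding probability for an extra neuron that may receive input from all $N$ others. (We use the latter as the definition of $P_\tau$ if $n_\tau=0$.) The inputs differ by at most $r_m$, so the probabilities differ by $O(N^{-1/2})$. Thus $T=1+O(N^{-1/2})$.

If $n/N\to t$, the correlation of the two inputs tends to $\chi_\rho(t)$. The central limit theorem therefore gives $\hat P_{11}=F_\rho(n/N)+o(1)$ uniformly, where we set $F_\rho(t)=F_\rho(x)$ for $t>x$. By Hoeffding's inequality, for each $\eta>0$ and large $N$,

$$
\mathbb E\,\#\{\text{pairs with sizes in } I \text{ and }|n/N-F_\rho(n/N)|\ge\eta\}\le e^{-\eta^2N}. \tag{11}
$$

*Proof of Theorem 2.* Take $\rho=1$. By Eq. (11), whp every pair has $n/N$ close to $q_1$ or to $x$. In the second case $|S\triangle S'|\le\varepsilon N$, and (R) gives $|S\triangle S'|<d_0$. ∎

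## V. From the mean to the typical network

### A. Two correlated networks

Put $m=m_*$ and $W=Z_m/\mathbb EZ_m$. The sequence $u_m$ is bounded, so we may work along a subsequence on which $u_m\to u$. For $t<x$ and $\chi=\chi_\rho(t)$, define

$$
D_\rho(t)=\frac{w^2[p^2-\rho p(1-p)]}{\sigma^2}\,\varphi_2(\chi),\qquad H_\rho(t)=\Phi\!\left(z\sqrt{\frac{1-\chi}{1+\chi}}\right).
$$

**Lemma 2.** *Along this subsequence, for every $\rho\in[0,1]$,*

$$
\mathbb E[W(M)W(M')]\to\Psi(\rho)=\frac{v}{(1-\lambda)\sqrt{v^2-h^2}}\exp\left[D_\rho(q_\rho)-\kappa^2+\frac{u^2}{v}-\frac{\tilde u^2}{v+h}\right], \tag{12}
$$

*where $v=x(1-x)$, $h=q_\rho-x^2$, $\lambda=F_\rho'(q_\rho)$, and $\tilde u=u-\kappa[H_\rho(q_\rho)-x]$. The function $\Psi$ is analytic in a neighborhood of $[0,1]$.*

*Proof.* Analyticity follows from that of $q_\rho$, since $\lambda<1$, $0\le h<v$, and $\chi_\rho(q_\rho)<1$.

We sum Eq. (10) over $n$, with $|S|=|S'|=m$. For $\rho=1$, Lemma 1 shows that pairs at distance at most $\varepsilon N$ contribute $(1+o(1))\mathbb EZ_m=o((\mathbb EZ_m)^2)$. For $\rho<1$ we have $F_\rho(x)<x$. In both cases Eq. (11) lets us restrict the sum to $|n/N-q_\rho|\le\eta$, with $\eta$ small and fixed. All four counts $n_\tau$ are then of order $N$.

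Let $J_\tau(n)$ be the probability that $O_i(S)=O_i'(S')=1$ for a neuron of type $\tau$. Then

$$
P_{11}=J_{11},\qquad P_{10}=P_{01}=\alpha_m-J_{10},\qquad P_{00}=1-2\beta_m+J_{00}.
$$

The appendix shows that, uniformly in our range of $t=n/N$,

$$
\begin{aligned}
N\,[J_{11}(n+1)-J_{11}(n)]&=F_\rho'(t)+o(1),\\
N\,[J_{11}-J_{10}-J_{01}+J_{00}]&=D_\rho(t)+o(1),\\
\sqrt N\,[J_{11}-J_{10}]&=\kappa H_\rho(t)+o(1).
\end{aligned} \tag{13}
$$

The second line gives $T=1+2\delta_m+[D_\rho(t)+o(1)]/N$. The terms of order $\sqrt N$ in the exponent therefore cancel:

$$
T^N/(1+\delta_m)^{2N}=\exp[D_\rho(t)-\kappa^2+o(1)]. \tag{14}
$$

Put $y_n=(n-N\hat P_{11})/\sqrt N$. By the first two lines of Eq. (13),

$$
\sqrt N\,(y_{n+1}-y_n)=1-F_\rho'(t)+o(1)\ge(1-\lambda)/2 .
$$

At the two ends of the range, $y_n$ tends to $-\infty$ and $+\infty$. If $y_n$ stays bounded, then $t\to q_\rho$. In that case the third line gives

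$$
\hat P_{11}+\hat P_{10}=\hat\alpha_m+\frac{\kappa[H_\rho(q_\rho)-x]+o(1)}{\sqrt N},
\qquad\text{so}\qquad
\frac{m-N(\hat P_{11}+\hat P_{10})}{\sqrt N}\to\tilde u .
$$

Use $(n_{11}+n_{10},\,n_{11}+n_{01},\,n_{11})$ as coordinates for the multinomial. For bounded $y_n$, Stirling's formula shows that the probability in Eq. (10) is $N^{-3/2}[f(\tilde u,\tilde u,y_n)+o(1)]$. Here $f$ is a centered Gaussian density whose first two coordinates have variance $v$ and covariance $h$. Throughout the range, the probability is $O(N^{-3/2}e^{-2y_n^2})$, again by Pinsker's inequality. The sum of these probabilities is thus a dominated Riemann sum, asymptotic to

$$
\frac1{N(1-\lambda)}\int f(\tilde u,\tilde u,y)\,dy=\frac{e^{-\tilde u^2/(v+h)}}{2\pi N(1-\lambda)\sqrt{v^2-h^2}} .
$$

Finally, Eq. (7) gives $\mathbb EZ_m\sim(1+\delta_m)^N(2\pi Nv)^{-1/2}e^{-u^2/(2v)}$. Combining these two expressions with Eq. (14) proves Eq. (12). ∎

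As a check, at $\rho=0$ we have $\lambda=h=0$, $D_0=\kappa^2$, and $H_0=x$. Thus $\Psi(0)=1$, as independence requires.

### B. Analyticity excludes networks with too few states

Lemma 2 still seems to allow a positive fraction of networks to have no separated state. The next lemma excludes this, and it uses nothing specific to the neuron model.

We need the invariance principle of Mossel, O'Donnell, and Oleszkiewicz (Theorem 2.1 of Ref. [13]). Let $Q$ be a multilinear polynomial of degree at most $\nu$ and variance one, in independent variables with mean zero, variance one, and third absolute moments at most $\beta$. Suppose that each *influence*, the sum of the squared coefficients of the monomials containing a given variable, is at most $\iota$. Then replacing the variables by standard Gaussians changes the distribution function of $Q$ by $O(\nu\beta^{1/3}\iota^{1/(8\nu)})$, uniformly.

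**Lemma 3.** *Let $W_N(M)$ be real functions of mean one that are invariant under relabeling the neurons. Suppose that $\mathbb E[W_N(M)W_N(M')]\to\Psi(\rho)$ for every $\rho\in[0,1]$, with $\Psi$ analytic in a neighborhood of $[0,1]$. Then $\mathbb P(|W_N|\le\epsilon_N)\to0$ whenever $\epsilon_N\to0$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusion holds.

*Truncation.* Expand $W_N$ as a multilinear polynomial in the variables $(M_{ij}-p)/\sqrt{p(1-p)}$. Let $\omega_{N,k}$ be the sum of the squared coefficients of degree $k$, so that

$$
\mathbb E[W_N(M)W_N(M')]=\sum_k\omega_{N,k}\,\rho^k .
$$

Pass to a subsequence on which $\omega_{N,k}\to\omega_k$ for every $k$. Dominated convergence gives $\Psi(\rho)=\sum_k\omega_k\rho^k$ for $\rho<1$, and continuity extends this to $\rho=1$. Hence $\sum_k\omega_{N,k}\to\sum_k\omega_k$, so no weight escapes to infinite degree.

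By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. The radius here must therefore exceed one, and $\sum_k\omega_ke^{4sk}<\infty$ for some $s>0$.

Let $Q_N$ be the part of $W_N$ of degree at most $\nu_N$. Choose $\nu_N\to\infty$ so slowly that $\nu_N\le\sqrt{\log N}$ and $\sum_{k\le\nu_N}\omega_{N,k}e^{4sk}$ stays bounded. Then $\mathbb E(W_N-Q_N)^2\to0$.

By symmetry, all influences of $Q_N$ are equal, so each is at most $\nu_N\operatorname{Var}(Q_N)/[N(N-1)]$. The invariance principle lets us replace the variables by a standard Gaussian vector $g$. (The case of zero variance is trivial.) It remains to show that $Q_N(g)$ has a subsequential limit law with no atom at zero.

*Continuation.* We restrict $Q_N$ to a random circle, a device also used for polynomial threshold functions [14]. With $g'$ an independent copy of $g$, put

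$$
f_N(t)=Q_N(g\cos t+g'\sin t).
$$

The terms of degree $k$ contribute a trigonometric polynomial of degree at most $k$, whose mean square over the circle has expectation $\omega_{N,k}$. Therefore

$$
\mathbb E\sup_{|\operatorname{Im}t|<s}|f_N(t)|\le\sum_{k\le\nu_N}e^{sk}\sqrt{(2k+1)\,\omega_{N,k}}=O(1).
$$

By Montel's theorem, the laws of $f_N$ are tight in the space of analytic functions on this strip, with locally uniform convergence. Let $f$ be a subsequential limit. All $f(t)$ with real $t$ have the same law, and $f(0)$ and $f(\pi/2)$ are independent. Since the second moments are bounded, $\mathbb Ef(0)=1$.

Put $P_0=\mathbb P(f(0)=0)$. By Fubini's theorem, $P_0$ is the mean fraction of the circle on which $f$ vanishes. An analytic function that is not identically zero has isolated zeros, so

$$
P_0=\mathbb P(f\equiv0)\le\mathbb P\big(f(0)=f(\pi/2)=0\big)=P_0^2 .
$$

Since $\mathbb Ef(0)=1$ excludes $P_0=1$, we conclude that $P_0=0$. ∎

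*Proof of Theorem 1.* The upper bound follows from Eq. (9) and Markov's inequality. Suppose that the lower bound fails. Since $Z\ge Z_{m_*}$, Eq. (9) then provides a subsequence and numbers $\epsilon_N\to0$ with $\mathbb P(W\le\epsilon_N)\ge c$. On a further subsequence $u_{m_*}$ converges, and Lemmas 2 and 3 give a contradiction. ∎

## VI. The effect of killing neurons

In a separated state, of order $\sqrt N$ silent neurons receive an input that exceeds the calcium threshold by only a bounded amount. Removing a source of input lets them fire.

*Proof of Theorem 4.* By section III we may assume that $|S|\in I$. Condition on $S\in\mathcal F$, and put $k=|K|$. For $i\notin K$, let $Y$ be the input that neuron $i$ receives from $K$. It has mean $p\Lambda$ and, before conditioning, is independent of $R_i(S)-Y$.

Suppose first that $k$ is bounded. Crossings of $\theta_V$ have exponentially small probability. Apart from these, only a silent neuron can become restless, and it does so exactly when $\theta_C<R_i(S)<\theta_C+Y$. By Eq. (6), the conditional probability of this event is

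$$
(1+o(1))\,\frac{p\Lambda\,\varphi(z)}{(1-x)\,\sigma\sqrt N}.
$$

There are $(1-x+o(1))N$ silent neurons, and their rows are independent. Hence

$$
\mathbb P(S\text{ survives }K\mid S\in\mathcal F)=\exp\left[-\frac{\Lambda}{w}\kappa\sqrt N+o(\sqrt N)\right]. \tag{15}
$$

A fraction $(1-x)^k+o(1)$ of the sets of each size in $I$ avoid $K$, and these have the smallest value $\Lambda=kr_b$. Equations (9) and (15) now give the stated mean. They also exclude, whp, all survivors with $\Lambda>w$ and $k\le k_0$, for any fixed $k_0$, since there are only polynomially many such sets $K$.

Now let $k_0<k\le\varepsilon N$. With probability at least $c$ we have $Y\ge pk/2$ and $Y=\mathbb EY+O(\sqrt N)$. Equation (6) then shows that each silent neuron outside $K$ becomes restless with probability at least $c\min(1,k/\sqrt N)$. Here we take $\varepsilon$ small enough that $\theta_C-r_m\varepsilon N>\theta_V$. The survival probability is thus at most $e^{-c\min(N,k\sqrt N)}$.

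For small $\varepsilon$ we also have $\binom Nk\le e^{(c/2)\min(N,k\sqrt N)}$. Choosing $k_0>2\kappa/c$ and using Eq. (9) completes the union bound. ∎

## VII. Discussion

For step-function neurons under Eq. (3), a large multiplicity of separated states does not require permutation symmetry. Dilution lowers the logarithm of their number from order $N$ to $\kappa\sqrt N$. What remains is due to the absence of self-connections, the same feature that stabilizes separation on the all-to-all network.

The parameters used for Fig. 7 of Ref. [3] give $r_m/r_b=14$. At $p=0.9$ they give $x\approx0.38$ and $\kappa\approx1.7$, so that $N^{-1/2}e^{\kappa\sqrt N}$ is of order $10^6$ for $N=100$. At $p=0.5$ they give $\kappa\approx0.35$, and the same expression is about $3$. Theorem 1 is asymptotic and does not certify these finite counts. The first figure does suggest that many states went undetected in the simulations.

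Theorem 3 shows how that can happen: a search by sequential relaxation almost never finds them. We have proved this for the discrete dynamics only, and we do not know whether trajectories of Eq. (1) avoid the states for equally long. Our results also do not cover sigmoids of fixed positive width. We have not identified the limit law of the random factor in Theorem 1, and the lesion threshold is shown to be sharp only for the mean number of survivors.

The results suggest three numerical tests. First, exact enumeration should show $\log Z$ growing as $\sqrt N$, with overlaps concentrating at $q_1$. Second, when $a<pr_b$, allowing self-connections with probability $p$ should remove all the separated states. Third, for $r_m/r_b=14$, killing fourteen prescribed neurons of a large network should destroy every separated state. By Theorem 1 the damaged network has a comparable number of states, all of them new.

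## Appendix: Local limit estimates

**Proof of Eq. (6).** Since $r_m$ and $r_b$ are coprime, the characteristic function of $U$ has modulus at most $e^{-cN\xi^2}$ on $[-\pi,\pi]$. Near zero it equals $\exp[i\xi\,\mathbb EU-\xi^2\operatorname{Var}U/2+O(N|\xi|^3)]$. Fourier inversion gives Eq. (6), with an error of order $\int N|\xi|^3e^{-cN\xi^2}d\xi=O(1/N)$.

**Proof of Eq. (13).** It suffices to treat sequences with $n/N\to t$ and all $n_\tau\ge cN$. Write $\chi=\chi_\rho(t)$. Ignoring the lower threshold changes each $J_\tau$ by at most $e^{-cN}$.

Let $(B,B')$ be a pair of corresponding entries of $M$ and $M'$, and put $r_0=r_b$ and $r_1=r_m$. A source of type $\tau$ contributes to the two inputs with generating function

$$
G_\tau(s_1,s_2)=\mathbb E\,s_1^{r_{\tau_1}B}s_2^{r_{\tau_2}B'} .
$$

With $j=\lfloor\theta_C\rfloor$, the probability $J_\tau$ is the coefficient of $s_1^js_2^j$ in

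$$
\frac{G_\tau^{-1}\prod_{\tau'}G_{\tau'}^{n_{\tau'}}}{(1-s_1)(1-s_2)} .
$$

The first two differences in Eq. (13) are therefore coefficients of $GQ/[(1-s_1)(1-s_2)]$. Here $G=\prod_\tau G_\tau^{n_\tau-O(1)}$, and $Q$ is respectively

$$
Q_1=G_{11}G_{00}-G_{10}G_{01},\qquad
Q_2=\Big(\prod_\tau G_\tau\Big)\big(G_{11}^{-1}-G_{10}^{-1}-G_{01}^{-1}+G_{00}^{-1}\big).
$$

At $s_1=1$, the function $G_\tau$ depends only on $\tau_2$, so both polynomials vanish. The same holds at $s_2=1$. Thus $\tilde Q=Q/[(1-s_1)(1-s_2)]$ is a polynomial, and $\tilde Q(1,1)=\partial_1\partial_2Q(1,1)$. Using $\mathbb EBB'=p^2+\rho p(1-p)$, we find

$$
\tilde Q_1(1,1)=w^2\rho\,p(1-p),\qquad \tilde Q_2(1,1)=w^2[p^2-\rho\,p(1-p)].
$$

We extract the coefficient by integrating over the torus $|s_1|=|s_2|=1$. Let $\Gamma$ be the set of points where all $|G_\tau|=1$. Each $G_\tau$ has a positive constant term, so all of its monomials equal one on $\Gamma$. By coprimality, $\Gamma=\{(1,1)\}$ for $\rho<1$, and $\Gamma=\{(s,s^{-1}):s^w=1\}$ for $\rho=1$. The covariance of the two inputs is nondegenerate and $G$ is periodic under $\Gamma$, so

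$$
|G|\le\exp[-cN\operatorname{dist}(\cdot,\Gamma)^2].
$$

At a point of $\Gamma$ other than $(1,1)$, we have $Q=0$ and $(1-s_1)(1-s_2)\ne0$. Hence $\tilde Q$ vanishes there, and a neighborhood of that point contributes $O(N^{-3/2})$. Rescaling the angles by $\sqrt N$ near $(1,1)$ gives the Gaussian contribution

$$
\frac{\tilde Q(1,1)\,\varphi_2(\chi)+o(1)}{\sigma^2N}.
$$

This proves the first two lines of Eq. (13).

For the third line, let $(U,U')$ be the inputs from all sources except one of type $11$ and one of type $10$. Then

$$
J_{11}-J_{10}=\mathbb P\big(B'=1,\ U+r_mB<\theta_C,\ \theta_C-r_m<U'<\theta_C-r_b\big).
$$

Fix a real $\xi$ and an integer $j'=\theta_C+O(1)$, and apply Fourier inversion in the second variable alone. The first variable tends to $1$, so only the point $(1,1)$ of $\Gamma$ contributes. We obtain

$$
\sqrt N\;\mathbb E\Big[e^{i\xi(U-\mathbb EU)/(\sigma\sqrt N)}\,\mathbf 1[U'=j']\Big]\to\frac{\varphi(z)}{\sigma}\,e^{i\xi\chi z-\xi^2(1-\chi^2)/2}.
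$$

Given $U'=j'$, the standardized variable $U$ is thus asymptotically normal with mean $\chi z$ and variance $1-\chi^2$. The conditional probability that $U<\theta_C+O(1)$ tends to $H_\rho(t)$. Summing over the $w$ values of $j'$ and multiplying by $\mathbb P(B'=1)=p$ gives the limit $\kappa H_\rho(t)$. ∎
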